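# The Sharp Approximation–Fair Trade-off of Implicit Path Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit path alignment (Shui et al., 2022) learns a fair representation by penalizing, with coefficient $\kappa$, the distance between the optimal predictors of two sub-groups. Its gradient error is known to be $O(\kappa\epsilon+\epsilon+\delta)$, where $\epsilon$ and $\delta$ are the tolerances of the inner solver and the linear solver. We show that the leading part of this error cancels along the optimization path. Every run of the unchanged algorithm stays within $3\kappa^{1/4}\epsilon$ of a gradient descent path whose error is $O(\kappa^{3/4}\epsilon+\delta)$ at each step where the objective is bounded. If the fairness constraint has regularity constant $\sigma$, the coefficient of $\epsilon$ becomes $\Psi=\min\{\kappa^{3/4},\sqrt{\kappa/\sigma},\sigma^{-2}\}$, and a second-order drift appears. We prove matching lower bounds for all $\kappa$ and $\sigma$. We also give an estimator without the drift. Its error is $O(\Psi\epsilon+\delta)$, which is uniform in $\kappa$ for fixed $\sigma>0$.

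## 1 Introduction

A prediction satisfies the *sufficiency rule* if, given the predicted score, the expected label is the same in every sub-group. Shui et al. (2022) pursue this rule by learning a representation on which the sub-groups have the same optimal predictor. The result is a bi-level problem with a fairness coefficient $\kappa$, and they estimate its gradient by implicit differentiation.

Their main result, Theorem 4.1, bounds the error of this estimate by $O(\kappa\epsilon+\epsilon+\delta)$. They interpret the factor $\kappa$ as a trade-off between fairness and gradient accuracy, and ask for an efficient method that avoids it. Later bounds for inexact implicit gradients make the constants explicit (Ehrhardt & Roberts, 2023) or replace $\epsilon$ by $\epsilon^2$ through a Newton step (Ye et al., 2024). On this problem they remain linear in $\kappa$.

If the estimate is compared with the gradient at exactly the current iterate, the factor $\kappa$ is unavoidable (Section 5). This comparison overstates the effect on learning. The large errors lie in directions where the objective is strongly curved, so they move the representation only slightly before the penalty pulls it back. We therefore split the error into a small displacement, which does not accumulate, and a gradient error at the displaced point. Zero displacement recovers the original theorem. The contributions are the following.

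**A smaller error gap for the same algorithm.** Under the original smoothness and non-singularity assumptions, the error is $O(\kappa^{3/4}\epsilon+\delta)$ wherever the objective is bounded (Theorem 3.1). Regularity of the fairness constraint reduces it further (Theorem 3.2). The solver errors may be adversarial.

**An estimator without the trade-off.** Making the outer step implicit as well gives error $O(\epsilon+\delta)$, uniformly in $\kappa$, for regular constraints (Theorem 4.2).

**Matching lower bounds.** Every term in the third column below is necessary, and so is the coefficient of $\epsilon$ in the fourth (Theorem 5.1). The table assumes a bounded objective and gradient.

| Regularity | Shui et al. | Same algorithm, this paper | New estimator |
|---|---|---|---|
| none, or $\sigma\le\kappa^{-1/2}$ | $\kappa\epsilon+\delta$ | $\kappa^{3/4}\epsilon+\delta$ | $\kappa^{3/4}\epsilon+\delta$ |
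| $\kappa^{-1/2}\le\sigma\le\kappa^{-1/3}$ | $\kappa\epsilon+\delta$ | $\sqrt{\kappa/\sigma}\,\epsilon+\delta$ | $\sqrt{\kappa/\sigma}\,\epsilon+\delta$ |
| $\kappa^{-1/3}\le\sigma\le1$ | $\kappa\epsilon+\delta$ | $\epsilon/\sigma^2+\kappa\epsilon^2/\sigma+\delta$ | $\epsilon/\sigma^2+\delta$ |

## 2 The bi-level objective and its implicit gradient

Let $\lambda\in\mathbb R^p$ parametrize the representation and let $h=(h_0,h_1)$ collect the predictors. Write $\mathcal L(h,\lambda)=\mathcal L_0(h_0,\lambda)+\mathcal L_1(h_1,\lambda)\ge0$ and $Dh=h_0-h_1$. The upper bounds use only $\|D\|\le2$, so they also cover more sub-groups. Put $H=\nabla_h^2\mathcal L$ and $B=\nabla_\lambda\nabla_h\mathcal L$.

**Assumption 2.1.** (1) *Smooth loss.* $\nabla\mathcal L$ and $\nabla^2\mathcal L$ are $L$-Lipschitz. (2) *Non-singular Hessian.* $H\succeq\mu I$ for some $\mu>0$.

The proof of Shui et al. uses a uniform bound on $\|H^{-1}\|$. Together with continuity and the existence of an inner minimizer, such a bound gives (2).

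For $\kappa\ge1$ and $h^\star(\lambda)=\arg\min_h\mathcal L(h,\lambda)$, the outer objective is
$$F=f+\frac\kappa2\|c\|^2,\qquad f(\lambda)=\mathcal L(h^\star(\lambda),\lambda),\qquad c(\lambda)=Dh^\star(\lambda).$$
If $J$ denotes the Jacobian of $c$, then $\nabla F=\nabla f+\kappa J^Tc$.

**The implicit gradient.** Given $\|h^\epsilon-h^\star(\lambda)\|\le\epsilon$, Shui et al. compute
$$\tilde g=\nabla_\lambda\mathcal L-B^Tp^\delta,\qquad \big\|p^\delta-H^{-1}(\nabla_h\mathcal L+\kappa D^TDh^\epsilon)\big\|\le\delta, \tag{1}$$
with all derivatives taken at $(h^\epsilon,\lambda)$. Stacking the two sub-groups changes their tolerances by at most a factor $\sqrt2$.

**Lemma 2.2.** There is $K=K(L,\mu)\ge2$ such that $\nabla f$, $c$ and $J$ are $K$-Lipschitz, and $\tilde g=\tilde a+\kappa\tilde J^T\tilde c$ with
$$\|\tilde a-\nabla f\|\le K(\epsilon+\delta),\quad\|\tilde c-c\|\le K\epsilon,\quad\|\tilde J-J\|\le K\epsilon,\quad\|\tilde J\|\le K. \tag{2}$$

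**Bounded objective.** Fix $\Delta\ge1$ and let $\mathcal S=\{\lambda:F(\lambda)\le\Delta\}$. If some exactly fair representation has loss at most $\Delta$, then for every $\kappa$ the set $\mathcal S$ contains it and every better representation. For example, with ridge-regularized linear predictors the zero representation is exactly fair. Constants in $O(\cdot)$ depend only on $L,\mu,\Delta$.

**Regularity of the constraint.** Let $\sigma\in[0,1]$ satisfy
$$\|J(\lambda)^Tv\|\ge\sigma\|v\|\quad\text{for all $v$, whenever }f(\lambda)\le\Delta. \tag{3}$$
The value $\sigma=0$ is always allowed. Define
$$\rho=\min\{\sqrt\kappa,1/\sigma\},\qquad\theta=\max\{\sigma,\sqrt{\rho/\kappa}\},\qquad\Psi=\frac\rho\theta=\min\Big\{\kappa^{3/4},\sqrt{\frac\kappa\sigma},\frac1{\sigma^2}\Big\}.$$
We have $\theta\le1\le\rho\theta$, and hence $\Psi\ge\max\{\rho,\theta^{-2}\}$. If $\sigma\le\kappa^{-1/3}$, then $\kappa\theta^2=\rho$. Otherwise $\theta=\sigma=1/\rho$.

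The inequality in (3) holds at any representation that is locally expressive enough.

**Proposition 2.3.** Let $\mathcal L_0=\frac1n\|Z(\lambda)h_0-y\|^2$, where $Z$ is the feature matrix of sub-group $0$. Fix $\lambda$ with $\mu I\preceq H\preceq LI$. Suppose that every first-order change $U$ of $Z$ is produced by a direction of norm at most $\|U\|_F/(\alpha\sqrt n)$ that leaves the features of sub-group $1$ unchanged to first order. Then
$$\|J(\lambda)^Tv\|\ge2\alpha\sqrt{\frac{\mu}{L^3}}\,\frac{\|y\|}{\sqrt n}\,\|v\|\quad\text{for all }v.$$

Both statements are proved in Appendix A.

## 3 The error gap along the optimization path

A *run* of implicit path alignment is a sequence
$$\lambda_{k+1}=\lambda_k-t\tilde g_k,\qquad t=\tau/\kappa,\qquad\tau=(K+K^2+K\sqrt{2\Delta})^{-1},$$
where $\tilde g_k$ is any estimate (1) at $\lambda_k$. The step $t$ is the inverse of a smoothness bound for $F$ on $\mathcal S$.

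A *companion* of the run is a sequence $\bar\lambda_k$ with $\bar\lambda_0=\lambda_0$. Its gradient errors $e_k$ are defined by
$$\bar\lambda_{k+1}=\bar\lambda_k-t\big(\nabla F(\bar\lambda_k)+e_k\big).$$
The companion is used only in the analysis. The run is a companion of itself, with $e_k=\tilde g_k-\nabla F(\lambda_k)$.

**Theorem 3.1 (Improved Error Gap).** Suppose Assumption 2.1 holds. Let $\vartheta\in(0,1]$ and $\epsilon\le\vartheta^2/9$. Every run has a companion such that, for all $k$,
$$\|\bar\lambda_k-\lambda_k\|\le\frac{3\epsilon}\vartheta,\qquad\|e_k\|=O\Big(\kappa\vartheta\epsilon+\frac{1+\kappa\|c(\bar\lambda_k)\|}{\vartheta}\,\epsilon+\delta\Big).$$
For $\vartheta=1$ the companion is the run itself. For $\vartheta=\kappa^{-1/4}$, at every step with $\bar\lambda_k\in\mathcal S$,
$$\|e_k\|=O(\kappa^{3/4}\epsilon+\delta).$$

With bounded predictors, the case $\vartheta=1$ is the bound of Shui et al. To include regularity, we use the root mean squares
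$$\mathrm{Err}_m^2=\frac1m\sum_{k<m}\|e_k\|^2,\qquad\mathrm{Grad}_m^2=\frac1m\sum_{k<m}\|\nabla F(\bar\lambda_k)\|^2.$$

**Theorem 3.2 (Error Gap under Regularity).** Suppose Assumption 2.1 and (3) hold. There is $\gamma=\gamma(L,\mu,\Delta)>0$ such that, if $\Psi\epsilon\le\gamma$, every run has a companion with the following property. Whenever $\bar\lambda_0,\dots,\bar\lambda_{m-1}\in\mathcal S$,
$$\max_{k\le m}\|\bar\lambda_k-\lambda_k\|=O\Big(\frac\epsilon\theta\Big),\qquad\mathrm{Err}_m=O\Big(\Psi\epsilon\,(1+\mathrm{Grad}_m)+\frac{\kappa\epsilon^2}\theta+\delta\Big).$$

The term containing $\mathrm{Grad}_m$ is a small relative error and does not prevent descent. As a result, a companion that starts in $\mathcal S$ stays there until its gradient reaches the level of the error.

**Corollary 3.3.** There is $C=C(L,\mu,\Delta)$ such that, if $\lambda_0\in\mathcal S$ and $\eta\in(0,1]$ satisfies $\eta\ge C(\Psi\epsilon+\kappa\epsilon^2/\theta+\delta)$, then some iterate $\lambda_k$ with $k\le3\Delta/(t\eta^2)$ is within $O(\epsilon/\theta)$ of a point $\bar\lambda\in\mathcal S$ with $\|\nabla F(\bar\lambda)\|\le\eta$.

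The proofs are in Appendix B. The original bound asks for an inner tolerance of order $\eta/\kappa$. By Corollary 3.3, order $\eta/\kappa^{3/4}$ suffices to approach an $\eta$-stationary point. For fixed $\sigma>0$, order $\min\{\eta,\sqrt{\eta/\kappa}\}$ suffices.

The proofs use the estimates only through (2). They therefore also cover mini-batch or rounding errors of that size.

## 4 Proposed Algorithm

For fixed $\sigma>0$, the only dependence on $\kappa$ left in Theorem 3.2 is the term $\kappa\epsilon^2/\theta$. We remove it by estimating the gradient at the end of the outer step.

**The target gradient.** Set $R=3\sqrt{K\Delta}\,\rho$, $\ell=K(1+R)$ and $\beta=64\ell$. Define
$$\phi(y)=\max_{\|\nu\|\le R}\Big\{\langle\nu,y\rangle-\frac{\|\nu\|^2}{2\kappa}\Big\},\qquad\Phi=f+\phi\circ c\le F,$$
$$\mathcal E(\lambda)=\min_x\Big\{\Phi(x)+\frac\beta2\|x-\lambda\|^2\Big\}.$$
The function $\Phi$ is a maximum of functions with $\ell$-Lipschitz gradients. The last problem is therefore strongly convex and has a unique solution $\hat\lambda$. Put $G(\lambda)=\beta(\lambda-\hat\lambda)$. Neither $\hat\lambda$ nor $G(\lambda)$ depends on the solver errors.

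**Proposition 4.1.** Let $\mathcal E(\lambda)\le\Delta$, which holds for every $\lambda\in\mathcal S$. If $\sigma\le\kappa^{-1/2}$ or $\|G(\lambda)\|\le1$, then $\hat\lambda\in\mathcal S$ and
$$G(\lambda)=\nabla F(\hat\lambda)=\nabla F\big(\lambda-G(\lambda)/\beta\big).$$
Moreover, $G$ and $\nabla F$ have the same zeros in $\mathcal S$.

**The local model.** At a point $z$, solve the inner problem to tolerance $\epsilon$ and set
$$\tilde a=\nabla_\lambda\mathcal L,\qquad\tilde c=Dh^\epsilon,\qquad\tilde J=-DPB.$$
Here $P=L^{-1}\sum_{i<n}(I-H/L)^i$, with $n$ large enough that $\|P-H^{-1}\|\le\delta/\rho$. Thus $P$ solves systems whose right-hand side has norm $O(R)$ to accuracy $O(\delta)$, using Hessian-vector products only. With $\omega=\epsilon+\delta/\rho$, Appendix A gives
$$\|\tilde c-c(z)\|\le K\epsilon,\qquad\|\tilde a-\nabla f(z)\|\le K\omega,\qquad\|\tilde J-J(z)\|\le K\omega. \tag{4}$$

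> **Algorithm 1: Doubly implicit gradient.**
> Input $\lambda$ and set $\hat g_0=0$. For $j=0,1,\dots$:
> 1. Form a model (4) at $z=\lambda-\hat g_j/\beta$.
> 2. Find $\nu$ with $\|\tilde J^T(\nu-\nu^*)\|\le\delta$, where $\nu^*$ minimizes, over $\|\nu\|\le R$,
> $$Q(\nu)=\frac{\|\tilde a+\tilde J^T\nu\|^2}{2\beta}+\frac{\|\nu\|^2}{2\kappa}-\langle\nu,\tilde c+\tilde J(\lambda-z)\rangle.$$
> 3. Set $\hat g_{j+1}=\tilde a+\tilde J^T\nu$.

The estimate has the form given in Lemma 2.2, with $\nu$ replacing the sensitive quantity $\kappa\tilde c$. The quadratic program has the dimension of one predictor.

**Theorem 4.2 (Error Gap without Drift).** Suppose Assumption 2.1 and (3) hold, and $\mathcal E(\lambda)\le\Delta$. Then, for all $j$,
$$\|\hat g_j-G(\lambda)\|\le4^{-j}\|G(\lambda)\|+O(\Psi\epsilon+\delta).$$

The proofs are in Appendix C. Since $\|G(\lambda)\|^2\le2\beta\Delta$, logarithmically many rounds make the first term negligible.

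One round is enough for learning. Testing the definition of $\mathcal E$ with $x=\hat\lambda$ gives
$$\mathcal E(\lambda-\hat g_1/\beta)\le\mathcal E(\lambda)-\frac{\|G(\lambda)\|^2-\|\hat g_1-G(\lambda)\|^2}{2\beta}.$$
So these updates decrease $\mathcal E$ until $\|G\|=O(\Psi\epsilon+\delta)$. For fixed $\sigma>0$, neither this level nor the step $1/\beta$ deteriorates as $\kappa\to\infty$.

## 5 The unavoidable cost: lower bounds

**A displacement is necessary.** Take $\mathcal L_0=\frac12(h_0-\vartheta\lambda)^2$ and $\mathcal L_1=\frac12h_1^2$. At $\lambda=\epsilon/\vartheta$ the solver may return $h^\epsilon=0$, and then an exact linear solve gives $\tilde g=0$. However, $|\nabla F|\ge\kappa\vartheta\epsilon/2$ within distance $\epsilon/(2\vartheta)$ of this point. This matches the first error term of Theorem 3.1. For $\vartheta=1$ it shows that the original bound is tight at the iterate itself.

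The next theorem shows that larger displacements, up to $1/\rho$, give no further improvement.

**Theorem 5.1 (Tightness).** There are absolute constants $L,\gamma_1>0$ such that the following holds for problems satisfying Assumption 2.1 and (3) with $\mu=1/2$ and $\Delta=1$. Let $\kappa\ge1$, $\sigma\in[0,1]$, $\delta\ge0$ and $0<\Psi\epsilon\le\gamma_1$.

(a) If $\kappa\epsilon^2\le1/8$, there are a problem and a run in $\mathcal S$ such that every companion that stays in $\mathcal S$ and within distance $1/\rho$ of the run satisfies
$$\liminf_{m\to\infty}\mathrm{Err}_m\ge\gamma_1\Big(\Psi\epsilon+\frac{\kappa\epsilon^2}\theta+\delta\Big).$$

(b) Every estimator of $G(\lambda)$ that sees the problem only through models (4), at any number of points, has error at least $\gamma_1\Psi\epsilon$ for some problem and some $\lambda$ with $\mathcal E(\lambda)\le\Delta$.

The proof is in Appendix D. It also explains the second-order term. A solver error that rotates over time can push the representation steadily along a direction in which $F$ is constant.

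## 6 Related Work

**Inexact implicit gradients.** Error bounds linear in the tolerances are due to Pedregosa (2016) and Grazzi et al. (2020). In the explicit bound of Ehrhardt & Roberts (2023, Theorem 10), the coefficient of $\epsilon$ contains the smoothness constant of the outer loss, which here has order $\kappa$. Ye et al. (2024) and Dong et al. (2025) use Newton corrections, and Zhou et al. (2026) sharpen the analysis of single-loop methods. These works reduce or track the inner error, whereas we reduce its coefficient, so the gains combine. For instance, one exact Newton step turns the original bound into $O(\kappa\epsilon^2+\delta)$ and Theorem 3.1 into $O(\kappa^{3/4}\epsilon^2+\delta)$.

**Composite and noisy optimization.** Algorithm 1 is a prox-linear method and $\mathcal E$ is a Moreau envelope. We take these tools from Drusvyatskiy & Paquette (2019) and Davis & Drusvyatskiy (2019). Damping of order $\sqrt{\kappa\Delta}$ is used by Marumo et al. (2022), whose running time with exact derivatives also shows the exponent $3/4$ for a quadratic penalty. For noisy equality constraints of full rank, Oztoprak et al. (2021) reach a region where the squared projected gradient and the infeasibility are of the order of the noise. Berahas et al. (2025) allow rank deficiency. To our knowledge, the sharp dependence of the gradient error on $\kappa$ and $\sigma$ was not known.

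**Proof ideas.** Auxiliary sequences are standard in the analysis of error feedback (Stich & Karimireddy, 2020). Here the feedback comes from the penalty itself. Inequality (7) below is the usual noise estimate for Landweber iteration (Engl et al., 1996). The rotating error in Appendix D follows the mechanism of the nonholonomic integrator (Brockett, 1982).

## 7 Conclusion

We determined how the fairness coefficient amplifies solver errors along the path of implicit alignment. After a small displacement, the factor $\kappa$ becomes $\kappa^{3/4}$ in general and $\Psi$ under regularity. For regular constraints, the original algorithm depends on $\kappa$ only through a second-order drift, and an implicit outer step removes it.

## Limitations

The improved bounds concern the true gradient at a nearby representation, as Section 5 shows they must. They need the objective to be bounded independently of $\kappa$, so they do not improve an initial phase that starts from a very unfair representation. We treat unconstrained $\lambda$ and strongly convex inner problems. Algorithm 1 needs the problem constants and uses more linear solves per update than (1). When the inner solver converges linearly, a polynomially larger tolerance saves only logarithmically many inner iterations. We report no experiments.

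## References

- Berahas, A. S., Shi, J., and Zhou, B. Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians. arXiv:2503.06702, 2025.
- Brockett, R. W. Control theory and singular Riemannian geometry. In *New Directions in Applied Mathematics*, 1982.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Dong, Y., Yang, J., Yao, W., and Zhang, J. Efficient curvature-aware hypergradient approximation for bilevel optimization. arXiv:2505.02101, 2025.
- Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- Ehrhardt, M. J. and Roberts, L. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.
- Engl, H. W., Hanke, M., and Neubauer, A. *Regularization of Inverse Problems*. Kluwer, 1996.
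- Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. On the iteration complexity of hypergradient computation. *ICML*, 2020.
- Marumo, N., Okuno, T., and Takeda, A. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016, 2022.
- Oztoprak, F., Byrd, R., and Nocedal, J. Constrained optimization in the presence of noise. arXiv:2110.04355, 2021.
- Pedregosa, F. Hyperparameter optimization with approximate gradient. *ICML*, 2016.
- Shui, C., Chen, Q., Li, J., Wang, B., and Gagné, C. Fair representation learning through implicit path alignment. *ICML*, 2022.
- Stich, S. U. and Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- Ye, Z., Peyré, G., Cremers, D., and Ablin, P. Enhancing hypergradients estimation: A study of preconditioning and reparameterization. arXiv:2402.16748, 2024.
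- Zhou, Y., Shu, J., Luo, L., Liu, J., Meng, D., Dai, G., and Ye, H. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

## Appendix A. Basic estimates

**Proof of Lemma 2.2 and of (4).** The implicit function theorem gives $\partial h^\star=-H^{-1}B$, of norm at most $L/\mu$. Hence, with derivatives at $(h^\star(\lambda),\lambda)$,
$$J=-DH^{-1}B,\qquad\nabla f=\nabla_\lambda\mathcal L.$$
The map $(h,\lambda)\mapsto H^{-1}B$ is bounded by $L/\mu$ and is $(L/\mu+L^2/\mu^2)$-Lipschitz. This proves the Lipschitz claims.

In (1), take $\tilde c=Dh^\epsilon$, $\tilde J=-DH^{-1}B$ and
$$\tilde a=\nabla_\lambda\mathcal L-B^TH^{-1}\nabla_h\mathcal L-B^T(p^\delta-p),$$
where $p$ is the exact solution of the linear system. Since $\|\nabla_h\mathcal L(h^\epsilon,\lambda)\|\le L\epsilon$, we obtain (2). Replacing $H^{-1}$ by $P$ changes $\tilde J$ by at most $2L\delta/\rho$, so (4) also holds for $K$ large enough. ∎

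**Two consequences.** Since $f\ge0$ has a $K$-Lipschitz gradient, $\|\nabla f\|^2\le2Kf$. On $\mathcal S$ we have both $\kappa\|c\|\le\sqrt{2\kappa\Delta}$ and $\sigma\kappa\|c\|\le\|\nabla F-\nabla f\|$. Therefore
$$\kappa\|c\|\le\rho\big(\sqrt{2K\Delta}+\|\nabla F\|\big)\quad\text{on }\mathcal S. \tag{5}$$

For $x\in\mathcal S$ and any $x'$, write
$$J(x')^Tc(x')-J(x)^Tc(x)=J(x')^T(c(x')-c(x))+(J(x')-J(x))^Tc(x).$$
This gives $\|\nabla F(x')-\nabla F(x)\|\le(K+\kappa K^2+K\sqrt{2\kappa\Delta})\|x'-x\|\le\|x'-x\|/t$. Integrating along a segment, we get for every vector $e$
$$F\big(x-t(\nabla F(x)+e)\big)\le F(x)-\frac t2\big(\|\nabla F(x)\|^2-\|e\|^2\big). \tag{6}$$

**Proof of Proposition 2.3.** Let $h=h_0^\star$ and $r=Zh-y$, so that $Z^Tr=0$. Put $H_0=\frac2nZ^TZ$ and $p=H_0^{-1}v$. The gradient of $\langle p,\nabla_{h_0}\mathcal L_0\rangle$ with respect to $Z$ is $\frac2nU$, where $U=rp^T+Zph^T$. Since $Z^Tr=0$,
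$$\|U\|_F^2=\|r\|^2\|p\|^2+\|Zp\|^2\|h\|^2\ge\Big(\|r\|^2+\frac\mu L\|Zh\|^2\Big)\|p\|^2\ge\frac\mu L\|y\|^2\|p\|^2.$$
The direction $u$ that produces $U$ satisfies $|\langle v,Ju\rangle|=\frac2n\|U\|_F^2$. Hence $\|J^Tv\|\ge2\alpha\|U\|_F/\sqrt n$. The claim follows from $\|p\|\ge\|v\|/L$. ∎

## Appendix B. Approximation error along the path

We use one elementary inequality. If $\|M\|\le K$, then $\tau\|M\|^2\le1$, and expanding the square gives
$$\|v-\tau M^T(Mv+\xi)\|^2\le\|v\|^2-\tau\|Mv\|^2+\tau\|\xi\|^2. \tag{7}$$

A companion is specified by its displacements $v_k=\lambda_k-\bar\lambda_k$, with $v_0=0$. Write $\tilde g_k=\tilde a_k+\kappa\tilde J_k^T\tilde c_k$ as in Lemma 2.2, and put
$$r_k=\|v_k\|,\qquad\bar J_k=J(\bar\lambda_k),\qquad z_k=\tilde c_k-c(\bar\lambda_k),\qquad u_k=v_k-\tau\tilde J_k^Tz_k.$$
Then $\tilde g_k=\nabla F(\bar\lambda_k)+\kappa\tilde J_k^Tz_k+b_k$, where
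$$b_k=\tilde a_k-\nabla f(\bar\lambda_k)+\kappa(\tilde J_k-\bar J_k)^Tc(\bar\lambda_k).$$
Since $\bar\lambda_k-\bar\lambda_{k+1}=t\tilde g_k-v_k+v_{k+1}$, every choice of $v_{k+1}$ satisfies
$$e_k=b_k+\frac{v_{k+1}-u_k}t,\qquad\|b_k\|\le K\big(1+\kappa\|c(\bar\lambda_k)\|\big)(r_k+\epsilon)+K\delta. \tag{8}$$
It remains to choose $v_{k+1}$ close to $u_k$ while keeping it small.

**Proof of Theorem 3.1.** Choose $v_{k+1}=(1-\vartheta^2)u_k$. For $\vartheta=1$ this is zero.

We prove $r_k\le3\epsilon/\vartheta$ by induction. This bound implies $r_k\le1$ and $r_k^2\le\epsilon$. Taylor's formula at $\lambda_k$ and (2) give $z_k=\tilde J_kv_k+\xi_k$ with
$$\|\xi_k\|\le K(\epsilon+\epsilon r_k+r_k^2/2)\le3K\epsilon.$$
By (7),
$$\|u_k\|^2\le r_k^2+9\epsilon^2\le(1+\vartheta^2)\,9\epsilon^2/\vartheta^2.$$
Since $(1-\vartheta^2)^2(1+\vartheta^2)\le1$, the induction closes. Also
$$\|v_{k+1}-u_k\|/t=\vartheta^2\|u_k\|/t\le3\sqrt2\,\kappa\vartheta\epsilon/\tau.$$
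Now (8) gives the general bound. The last claim follows from $\kappa\|c\|\le\sqrt{2\kappa\Delta}$ on $\mathcal S$. ∎

**Proof of Theorem 3.2.** The hypothesis gives $\epsilon\le\gamma\theta^2$. If $\sigma\le\kappa^{-1/3}$, then $\kappa\theta=\Psi$, and the claim follows from (5) and Theorem 3.1 with $\vartheta=\theta$.

Otherwise $\theta=\sigma=1/\rho$. Let $\Pi_k$ be the orthogonal projector onto the range of $\bar J_k^T$, and choose
$$v_{k+1}=\Pi_kv_k-\tau\bar J_k^Tz_k.$$

*The displacement.* We prove $r_k\le2K\epsilon/\sigma$ for $k\le m$ by induction. For small $\gamma$ this bound gives $r_k^2\le2\epsilon$. Taylor's formula at $\bar\lambda_k$ then gives $z_k=\bar J_kv_k+\xi_k$ with $\|\xi_k\|\le2K\epsilon$. As $\bar J_k\Pi_k=\bar J_k$, inequality (7) yields
$$r_{k+1}^2\le\|\Pi_kv_k\|^2-\tau\|\bar J_kv_k\|^2+4\tau K^2\epsilon^2. \tag{9}$$
For $k<m$, condition (3) gives $\|\bar J_kv_k\|\ge\sigma\|\Pi_kv_k\|$. Thus $r_{k+1}^2\le(1-\tau\sigma^2)r_k^2+4\tau K^2\epsilon^2$, which closes the induction.

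Summing (9) and using $\|\Pi_kv_k\|\le r_k$ gives $\sum_{k<m}\|\bar J_kv_k\|^2\le4mK^2\epsilon^2$. Hence
$$\Big(\frac1m\sum_{k<m}\|z_k\|^2\Big)^{1/2}\le4K\epsilon. \tag{10}$$

*The error.* We have
$$v_{k+1}-u_k=-(I-\Pi_k)v_k+\tau(\tilde J_k-\bar J_k)^Tz_k.$$
The second term has norm at most $t\kappa K(r_k+\epsilon)\|z_k\|$. The first vanishes for $k=0$. For $1\le k<m$, the construction and (3) give $v_k=\bar J_{k-1}^Tp$ with $\|p\|\le r_k/\sigma$. Since $(I-\Pi_k)\bar J_k^T=0$,
$$\|(I-\Pi_k)v_k\|\le\|\bar J_{k-1}-\bar J_k\|\,\|p\|\le\frac{2K^2\epsilon}{\sigma^2}\,t\,\|\nabla F(\bar\lambda_{k-1})+e_{k-1}\|.$$
Insert these bounds and (5) into (8), take root mean squares, and use (10). The result is
$$\mathrm{Err}_m=O\Big(\frac\epsilon{\sigma^2}\big(1+\mathrm{Grad}_m+\mathrm{Err}_m\big)+\frac{\kappa\epsilon^2}\sigma+\delta\Big).$$
Because $\epsilon/\sigma^2=\Psi\epsilon\le\gamma$, the term $\mathrm{Err}_m$ on the right is absorbed when $\gamma$ is small. ∎

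**Proof of Corollary 3.3.** For $C$ large, Theorem 3.2 applies. Suppose that $\bar\lambda_k\in\mathcal S$ and $\|\nabla F(\bar\lambda_k)\|>\eta$ for all $k<m$. Then $\mathrm{Grad}_m>\eta$, and the theorem gives $\mathrm{Err}_m\le\mathrm{Grad}_m/2$. Summing (6) yields
$$0\le F(\bar\lambda_m)\le\Delta-\tfrac38tm\eta^2.$$
Thus $\bar\lambda_m\in\mathcal S$ and $m\le3\Delta/(t\eta^2)$. By induction, the companion stays in $\mathcal S$ up to the first index at which its gradient has norm at most $\eta$, and this index obeys the same bound. ∎

## Appendix C. Analysis of Algorithm 1

The gradient $\nabla\phi(y)$ is the projection of $\kappa y$ onto the ball of radius $R$. If $\kappa\|y\|\le R$, then $\phi(y)=\frac\kappa2\|y\|^2$. Otherwise $\phi(y)>R^2/(2\kappa)$. Put $\hat\nu=\nabla\phi(c(\hat\lambda))$. Optimality of $\hat\lambda$ gives
$$G(\lambda)=\nabla f(\hat\lambda)+J(\hat\lambda)^T\hat\nu,\qquad f(\hat\lambda)\le\Phi(\hat\lambda)\le\mathcal E(\lambda)\le\Delta. \tag{11}$$

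**Proof of Proposition 4.1.** If $\rho=\sqrt\kappa$, then $R^2/(2\kappa)>\Delta$, so $\kappa\|c(\hat\lambda)\|\le R$. If $\rho=1/\sigma$ and $\|G(\lambda)\|\le1$, then (3) and (11) give $\|\hat\nu\|\le\rho(1+\sqrt{2K\Delta})<R$. In both cases $\hat\nu=\kappa c(\hat\lambda)$ and $F(\hat\lambda)=\Phi(\hat\lambda)$, which proves the first claim.

In particular, $G(\lambda)=0$ implies $\nabla F(\lambda)=0$. Conversely, if $\lambda\in\mathcal S$ and $\nabla F(\lambda)=0$, then (5) gives $\kappa\|c(\lambda)\|\le R$. Hence $\nabla\Phi(\lambda)=0$ and $\hat\lambda=\lambda$. ∎

**Proof of Theorem 4.2.** Fix a round $j$ and put
$$z^*=\lambda-\frac{\tilde a+\tilde J^T\nu^*}\beta,\qquad y^*=\tilde c+\tilde J(z^*-z).$$
Since $\nabla Q(\nu^*)=\nu^*/\kappa-y^*$, optimality gives $\nu^*=\nabla\phi(y^*)$. Define
$$u=z^*-\hat\lambda,\quad v=\nu^*-\hat\nu,\quad r=\|z-\hat\lambda\|,\quad q=r+\omega,\quad s=K\epsilon/\theta.$$
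By (11) and (4),
$$\beta u=b-\tilde J^Tv,\qquad b=\nabla f(\hat\lambda)-\tilde a+(J(\hat\lambda)-\tilde J)^T\hat\nu,\qquad\|b\|\le\ell q.$$
Taylor's formula at $z$ gives
$$y^*-c(\hat\lambda)=\tilde Ju+\xi,\qquad\|\xi\|\le K(\epsilon+\omega r+r^2/2)\le K\epsilon+Kq^2/2.$$

Projections are firmly nonexpansive, so $\|v\|^2\le\kappa\langle v,\tilde Ju+\xi\rangle$. Let $W^2=\|\tilde J^Tv\|^2+\frac\beta\kappa\|v\|^2$. Substituting for $u$ and using $\|v\|\le2R$, we obtain
$$W^2\le\langle\tilde J^Tv,b\rangle+\beta\langle v,\xi\rangle\le\ell qW+\beta s\,\theta\|v\|+\beta\ell q^2. \tag{12}$$
Since $\beta\ge\rho$, we have $\sqrt{\rho/\kappa}\,\|v\|\le W$. Condition (3) at $\hat\lambda$ gives
$$\sigma\|v\|\le\|J(\hat\lambda)^Tv\|\le W+2RKq.$$
Together these give $\theta\|v\|\le W+2\ell q$. Then (12) implies $W^2\le(\ell q+\beta s)W+\beta\ell(q+s)^2$, so
$$W\le\ell q+\beta s+\sqrt{\beta\ell}\,(q+s).$$
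With $\beta=64\ell$ we conclude that $\|u\|\le(\ell q+W)/\beta\le q/4+2s$.

Finally, $\beta r=\|\hat g_j-G(\lambda)\|$ and $\|\hat g_{j+1}-G(\lambda)\|\le\beta\|u\|+\delta$. Therefore
$$\|\hat g_{j+1}-G(\lambda)\|\le\tfrac14\|\hat g_j-G(\lambda)\|+\beta\omega/4+2\beta K\epsilon/\theta+\delta.$$
As $\beta=O(\rho)$, the last three terms are $O(\Psi\epsilon+\delta)$. Iterating from $\hat g_0=0$ proves the theorem. ∎

## Appendix D. Proof of Theorem 5.1

We assume $\Psi\epsilon\le1/4$ throughout. We build one problem for each term of part (a). Choosing the problem for the largest term proves (a).

### D.1 Realizing a pair $(f,c)$

Let $f\ge0$ be a fixed quadratic, and let
$$c(\lambda)=A(\lambda)+a^2q(\lambda/a),\qquad0<a\le2.$$
Here $A$ is affine, and its linear part is bounded by an absolute constant. The smooth map $q$ and its derivatives up to order three are bounded by an absolute constant $M\ge1$.

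Choose a smooth, compactly supported $b:\mathbb R\to\mathbb R$ with $b(x)=x$ for $|x|\le4M$ and $|b''|\le1/(4M)$. A dilation $Nb_0(x/N)$ of a cut-off identity $b_0$ has these properties for large $N$. With $v=h_0-A(\lambda)$, set
$$\mathcal L_0=f+\tfrac12\|v\|^2-a^3\sum_ib(v_i/a)\,q_i(\lambda/a)+\tfrac12a^4\|q(\lambda/a)\|^2,\qquad\mathcal L_1=\tfrac12\|h_1\|^2.$$
The second and third derivatives are bounded by an absolute constant, and $H\succeq I/2$. On a neighborhood of $\{\|h_0-c(\lambda)\|\le a\}$ we have
$$\mathcal L_0=f+\tfrac12\|h_0-c(\lambda)\|^2.$$
Hence $\mathcal L\ge0$ satisfies Assumption 2.1 and induces the given $f$ and $c$.

Suppose $\epsilon\le a$, the solver returns $h^\epsilon=(\tilde c,0)$ with $\|\tilde c-c\|\le\epsilon$, and the linear system is solved exactly. Then (1) equals
$$\tilde g=\nabla f+\kappa J^T\tilde c. \tag{13}$$

### D.2 The term $\Psi\epsilon$

Let $\lambda=(s,\varphi,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$. Write $n(\varphi)=(\cos\varphi,\sin\varphi)$ and $\chi(y)=y/\sqrt{1+\|y\|^2}$, and let $y^\perp$ be the rotation of $y$ by $\pi/2$. For $d\in\mathbb R^2$, define
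$$\Gamma=\frac{\langle\chi(\rho y),n(\rho\varphi)\rangle}{2\rho},\qquad f=\frac{s^2}4,\qquad c^d=\Big(\frac2\rho\big(s-\tfrac32-\Gamma\big),\ 6\theta y+d\Big).$$
This has the form of D.1 with $a=1/\rho\ge\epsilon$. Denote the objective by $F^d$. Note that $|\Gamma|\le1/2$ and $\|\nabla_y\Gamma\|\le1/2$.

*Regularity.* Let $Y=\|J^T(\alpha,v)\|$. The $s$-component gives $Y\ge2|\alpha|/\rho\ge2\sigma|\alpha|$. The $y$-component then gives $6\sigma\|v\|\le6\theta\|v\|\le2Y$. Thus (3) holds everywhere.

*Claim.* Let $d=(\epsilon,0)$ and $\eta=\Psi\epsilon/1000$. If $\|\nabla F^d(\lambda)\|\le\eta$, then $|\sin(\rho\varphi)|<0.1$.

To prove it, put $w=\frac{4\kappa}{\rho^2}(\frac32+\Gamma-s)$ and $\zeta=6\kappa\theta(6\theta y+d)$. Then
$$\partial_sF^d=\frac34+\frac\Gamma2-\Big(1+\frac{\rho^2}{8\kappa}\Big)w,\qquad\nabla_yF^d=\frac w2\chi'(\rho y)\,n(\rho\varphi)+\zeta.$$
Since $\rho^2\le\kappa$, the first identity gives $w\in[1/4,2]$. The second then gives $\|\zeta\|\le2$. Since $\kappa\theta^2\ge\rho$,
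$$\rho y=\frac{\rho}{36\kappa\theta^2}\,\zeta-\frac\Psi6\,d\qquad\text{has norm at most }\frac1{18}+\frac1{24}<0.1. \tag{14}$$
Using $\|\chi'(x)-I\|\le\frac32\|x\|^2$, we get $\zeta=-\frac w2(n(\rho\varphi)+\xi)$ with $\|\xi\|\le0.015+8\eta\le0.03$.

The function $\Gamma$ is invariant under simultaneous rotation of $y$ and $n(\rho\varphi)$. This rotation is generated by $X=(0,1,\rho y^\perp)$, and $\|X\|\le1.01$. By (14),
$$1.01\,\eta\ge|\langle\nabla F^d,X\rangle|=|\langle\zeta,\rho y^\perp\rangle|=\frac\Psi6|\langle\zeta,d^\perp\rangle|\ge\frac{\Psi\epsilon}{48}\big(|\sin(\rho\varphi)|-0.03\big).$$
This proves the claim.

The objective $F^0$ is invariant under the same rotation, periodic in $\varphi$, and coercive in $(s,y)$. It therefore has a global minimizer $\lambda^\circ$ with $\rho\varphi=\pi/2$, and $F^0(\lambda^\circ)\le F^0(3/2,0,0)=9/16$. By the claim,
$$\|\nabla F^d\|>\eta\quad\text{within distance }1/\rho\text{ of }\lambda^\circ. \tag{15}$$

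*Part (a).* On the problem $F^d$, let the solver return $\tilde c=c^0(\lambda)$. By (13), $\tilde g=\nabla F^0$, so the run started at $\lambda^\circ$ is constant. It lies in $\mathcal S$ because
$$\sqrt{F^d(\lambda^\circ)}\le\tfrac34+\epsilon\sqrt{\kappa/2}\le1.$$
For a companion as in the theorem, (6) and (15) give $\mathrm{Err}_m^2\ge\eta^2-2/(tm)$. Hence $\liminf\mathrm{Err}_m\ge\Psi\epsilon/1000$.

*Part (b).* The triple $(\nabla f,c^0,J)$ is a valid model at every point for both $F^0$ and $F^d$. Since $\phi$ is $R$-Lipschitz, both problems satisfy $\mathcal E(\lambda^\circ)\le9/16+R\epsilon\le1$ when $\gamma_1$ is small.

By Proposition 4.1, $G(\lambda^\circ)=0$ for $F^0$. For $F^d$ we have $\|G(\lambda^\circ)\|>\eta$. Otherwise the same proposition would give a point within distance $\eta/\beta\le1/\rho$ that contradicts (15). An estimator receives identical answers on the two problems, so it errs by at least $\eta/2$ on one of them.

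### D.3 The term $\kappa\epsilon^2/\theta$

Let $\lambda=(y,s)\in\mathbb R^4\times\mathbb R$, and let $T(\varphi)$ be the planar rotation by $\varphi$. Define orthogonal $4\times4$ matrices
$$N(\varphi)=T(\varphi)\oplus I_2,\qquad S(\alpha)=T(\alpha)\otimes I_2,\qquad U(\alpha,\varphi)=N(\varphi)S(\alpha)N(-\varphi)S(\alpha)^T.$$
Then $U(0,\varphi)=I$, $U(\pi/2,\varphi)=T(\varphi)\oplus T(-\varphi)$ and $\|\partial_\alpha U\|\le2$.

Fix a smooth function $\alpha$ on $[0,\infty)$ that equals $\pi/2$ on $[0,1]$, vanishes for large arguments, and satisfies $x|\alpha'(x)|\le1/4$. It exists because $\int_1^\infty dx/x$ diverges. With $a=2\theta$, set
$$f=0,\qquad c(y,s)=a\,U\big(\alpha(\|y\|/a),\,s/a\big)\,y.$$
This has the form of D.1, with $A(\lambda)=ay$ and $q(y,s)=(U(\alpha(\|y\|),s)-I)y$. Moreover $\|\partial_yc-aU\|\le a/2$, so (3) holds with constant $a/2=\theta\ge\sigma$. The objective $F=\frac\kappa2a^2\|y\|^2$ does not depend on $s$.

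Put $r=\epsilon/(2a)$. Since $\epsilon\le\theta^2/4$, we have $r<a$ and $\epsilon\le a$. In the first coordinate plane, let $\|y_0\|=r$ and $y_{k+1}=T(\tau a^2)y_k$. At $(y_k,s_k)$, let the solver return the vector
$$\tilde c_k=T(s_k/a)\,\frac{y_k-y_{k+1}}{\tau a}$$
of that plane. This is admissible, because $\|\tilde c_k-c\|\le\|\tilde c_k\|+\|c\|\le2ar=\epsilon$.

For $x$ in the first plane, $J^T\,T(s_k/a)x=(ax,\langle y_k^\perp,x\rangle)$. By (13), the update therefore sends $y_k$ to $y_{k+1}$. Since $\tau a^2\le1$, it also gives
$$s_{k+1}-s_k=\frac{\langle y_k^\perp,y_{k+1}\rangle}a=\frac{r^2\sin(\tau a^2)}a\ge t\,\frac{\kappa\epsilon^2}{16\theta}.$$
Along the run, $F=\kappa\epsilon^2/8\le1$.

As $\partial_sF\equiv0$, the $s$-coordinate of any companion changes only through its errors. A companion at bounded distance must follow this drift. Hence $\liminf\mathrm{Err}_m\ge\kappa\epsilon^2/(16\theta)$.

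### D.4 The term $\delta$

For $\lambda=(y,s)\in\mathbb R^2$, take $\mathcal L_0=\frac12(h_0-s-y)^2$ and $\mathcal L_1=\frac12(h_1-s)^2$. Then $c=y$, condition (3) holds, and $F=\kappa y^2/2$.

Start at the origin, solve the inner problem exactly, and return $p^\delta=(0,\delta)$. The run keeps $y=0$ and changes $s$ by $-t\delta$ at each step. As in D.3, every companion at bounded distance has $\liminf\mathrm{Err}_m\ge\delta$. ∎
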